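# About Almost Everywhere Differentiability of Quasiconvex Functions on $\mathbb R^n$ for Singular Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quasiconvex function on $\mathbb R^n$ is known to be differentiable almost everywhere for the Lebesgue measure. We prove that, for $n\ge2$, the Lebesgue measure can be replaced by a measure carried by a compact set of dimension one, the same for all quasiconvex functions, and that no set of $\sigma$-finite length carries such a measure. We then prove that it can be replaced by any measure whose one-dimensional marginals satisfy a fractional Sobolev bound in all directions and at all small scales. This applies to certain purely unrectifiable Cantor sets of each dimension strictly between $1$ and $n$. It also shows that, with probability one, a Brownian or fractional Brownian path spends almost all its time at points of differentiability of every quasiconvex function.

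**Key Words.** Quasiconvex functions, Fréchet-differentiability, singular measures, converse of Rademacher's theorem, Brownian motion.

## 1. Introduction

Let $n\ge 2$. A function $f:\mathbb R^n\to\mathbb R$ is quasiconvex when all its level sets
$$S_\lambda=\{x\mid f(x)\le\lambda\}$$
are convex. No continuity is assumed. We call a Borel probability measure $\mu$ on $\mathbb R^n$ *universal* if every quasiconvex function is Fréchet-differentiable $\mu$-almost everywhere. Composition with $\arctan$ extends the property to functions with infinite values, at the points where they are finite.

Crouzeix showed that a quasiconvex function is Fréchet-differentiable at $x$ as soon as it is differentiable along every line through $x$ (Ref. 1). He also showed that this happens at Lebesgue-almost every $x$ (Refs. 2 and 3), so that absolutely continuous measures are universal. The latter theorem can be derived from the differentiability of functions which are monotone with respect to a cone. For extensions to Banach spaces, see Refs. 4–6.

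For monotone functions, the Lebesgue measure cannot be improved. Indeed, De Philippis and Rindler (Ref. 7), building on work of Alberti and Marchese (Ref. 8), proved that a measure for which all Lipschitz functions are differentiable almost everywhere is absolutely continuous, and a Lipschitz function becomes monotone when a suitable linear form is added. We show that convexity of the level sets leads to a very different answer.

Section 2 collects some properties of the normals to the level sets. In Section 3, we determine how small a set carrying a universal measure can be. It can be covered by $\Lambda(r)/r$ balls of radius $r$ for all small $r$, with $\Lambda$ tending to infinity as slowly as we please, but it cannot have $\sigma$-finite length. Thus, the critical dimension is one for every $n\ge2$. In Section 4, we prove that a measure is universal if the marginals of its small pieces satisfy a Sobolev bound, uniformly in the direction. This is a sufficient condition; we do not characterize all universal measures. Section 5 applies it to Cantor sets and to irregular paths.

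Two earlier results are close to ours. There are compact sets of dimension one which contain a point of differentiability of every real Lipschitz function (Refs. 9 and 10). By Ref. 7, no measure on these sets can turn "a point" into "almost every point." Shmerkin and Suomala (Ref. 11) found planar sets of each dimension in $]5/3,2[$ which cannot be covered by neighborhoods of convex curves of arbitrarily small total width. This distinguishes convex curves from Lipschitz curves, but differentiability is not considered there.

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for the closed ball, $e_1,\dots,e_n$ for the coordinate vectors, and $\pi_V$ for the orthogonal projection onto a linear subspace $V$. A set is *within $\eta$ of* $V$ if all its points are at distance at most $\eta$ from $V$. Length means one-dimensional Hausdorff measure. The letter $C$ denotes constants which may change from line to line.

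## 2. Normals to the Level Sets and Differentiation along a Line

Let $f$ be quasiconvex. The role played by the subdifferential of a convex function will be taken by a variant of the normal operator of Ref. 12. Consider the pairs $(x,\nu)$, with $|\nu|=1$, such that, for some $\lambda$,
$$x\in\overline{S_\lambda},\qquad \langle\nu,y-x\rangle\le0\quad\text{for all }y\in S_\lambda .$$
Let $G$ be the closure of the set of these pairs, and put
$$N(A)=\{\nu\mid (x,\nu)\in G\text{ for some }x\in A\},\qquad N(x)=N(\{x\}).$$
Since $G$ is closed and the sphere is compact, an open set containing $N(x)$ contains $N(B(x,r))$ for small $r$.

**Lemma 2.1.**

(a) Any finite family of pairs of $G$ can be numbered $(x_1,\nu_1),\dots,(x_m,\nu_m)$ so that $\langle\nu_i,x_j-x_i\rangle\le0$ whenever $j\le i$.

(b) If $\langle\nu,y-x\rangle>0$ for all $\nu\in N([x,y])$, then $f(x)\le f(y)$.

(c) The points $x$ for which $N(x)$ contains two opposite vectors lie in one hyperplane.

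(d) For $w\ne0$, let $E_w$ be the set of the points $x$ such that $\langle\cdot,w\rangle$ takes a positive and a negative value on $N(x)$. Then $E_w$ is a Borel set, which meets each line parallel to $w$ at most once.

**Proof.** (a) For the pairs which generate $G$, number by increasing $\lambda$. For limits of such pairs, pass to a subsequence along which the numbering is constant.

(b) Suppose that $\lambda=f(y)<f(x)$. The convex sets $S_\lambda$ and $J=[x,y]\setminus S_\lambda$ are nonempty and disjoint. Hence, there are a unit vector $\nu$ and a number $c$ with $\langle\nu,\cdot\rangle\le c$ on $S_\lambda$ and $\langle\nu,\cdot\rangle\ge c$ on $J$. Some $z\in[x,y]$ lies in the closures of both sets. Then $(z,\nu)\in G$ and $\langle\nu,y-x\rangle\le0$.

(c) Otherwise, take $n+1$ affinely independent such points, with two opposite normals at each, and number the pairs as in (a). Let $x$ be the point whose first appearance comes last, and let $\pm\nu$ be its normals. Then $\langle\pm\nu,y-x\rangle\le0$ for each of the other points $y$, which is impossible.

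(d) Since $G$ is closed, $E_w$ is a countable union of closed sets. Given $x,x'\in E_w$, number the four corresponding pairs as in (a). If the first pair is at $x'$, say, then $\langle\nu,x'-x\rangle\le0$ for both normals at $x$. So $x'-x$ is not a nonzero multiple of $w$. □

Ref. 1 uses all the lines through a point. Where the normal is unique, one line suffices.

**Lemma 2.2.** If $N(x)=\varnothing$, then $f$ is constant near $x$. If $N(x)=\{\theta\}$, if $\langle\theta,e\rangle\ne0$, and if $t\mapsto f(x+te)$ has a finite derivative at $0$, then $f$ is Fréchet-differentiable at $x$.

**Proof.** In the first case, $N(B(x,r))$ is empty for small $r$, and Lemma 2.1(b) applies.

In the second case, scale $e$ so that $\langle\theta,e\rangle=1$, and let $c$ be the derivative. Fix $\epsilon\in]0,1[$ and, for $y\ne0$, put
$$y^\pm=(\langle\theta,y\rangle\pm\epsilon|y|)e.$$
Then $\langle\theta,y^\pm-y\rangle=\pm\epsilon|y|$ and $|y^\pm-y|\le C|y|$. All normals near $x$ are close to $\theta$. So Lemma 2.1(b) gives, for small $y$,
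$$f(x+y^-)\le f(x+y)\le f(x+y^+).$$
Hence, $|f(x+y)-f(x)-c\langle\theta,y\rangle|\le |c|\epsilon|y|+o(|y|)$. □

## 3. Universal Measures of Dimension One

The points where a convex function is not differentiable lie on countably many Lipschitz hypersurfaces (Ref. 13). For a quasiconvex function, they may form a set of dimension $n$. Indeed, for every null set $Z\subset\mathbb R$, some Lipschitz function $g$ is differentiable at no point of $Z$ (Ref. 14). Adding a linear function makes $g$ increasing, and then $g(\langle\theta,\cdot\rangle)$ is quasiconvex. In particular, all one-dimensional marginals of a universal measure are absolutely continuous.

Our measure will be carried by segments, arranged so that almost all of them must cross the level surfaces transversally. Consider the nonempty finite sets of affine maps $\mathbb R\to\mathbb R^n$ with rational coefficients. Let $L_1,L_2,\dots$ be a sequence in which each of these sets occurs infinitely often. Give $\Omega=\prod_kL_k$ the product $P$ of the uniform probabilities.

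**Lemma 3.1.** Let $L$ be one of these finite sets, and let $D\subset\Omega$ be a Borel set with $P(D)>0$. There exist $k$ with $L_k=L$ and $\omega\in\Omega$ such that $D$ contains all the points which agree with $\omega$ outside the $k$th coordinate.

**Proof.** Some cylinder, obtained by fixing finitely many coordinates, contains $D$ in proportion greater than $1-1/\operatorname{card}L$. Take $k$ beyond these coordinates with $L_k=L$, and apply Fubini's theorem. □

**Theorem 3.1.**

(a) Let $\Lambda(r)\to+\infty$ as $r\to0_+$. There is a universal measure on $\mathbb R^n$, carried by a compact set which, for all small $r$, can be covered by at most $\Lambda(r)/r$ balls of radius $r$.

(b) Every set of $\sigma$-finite length is covered by the sets of nondifferentiability of countably many Lipschitz quasiconvex functions. It is therefore null for every universal measure.

Consequently, the least Hausdorff dimension of a set carrying a universal measure is one.

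**Proof.** (a) Let $M_k=\prod_{j\le k}\operatorname{card}L_j$. Choose $r_k\le1$, decreasing to $0$, with $\Lambda(r)\ge2M_k$ for $r\le r_k$. Then choose $\epsilon_j>0$ such that
$$\sum_{j\ge k}\epsilon_j\max_{a\in L_j}\max_{0\le t\le1}|a(t)|\le r_k/2,\qquad\text{for all }k.$$
Each $\omega\in\Omega$ defines an affine map $\ell_\omega=\sum_k\epsilon_k\omega_k$. Let $\mu$ be the image of $P\otimes dt$ under the continuous map $(\omega,t)\mapsto\ell_\omega(t)$, defined on $\Omega\times[0,1]$.

The range of this map is compact. If $r_{k+1}<r\le r_k$, it lies within $r/2$ of a union of $M_k$ segments of length at most $1$. It is thus covered by at most $2M_k/r\le\Lambda(r)/r$ balls of radius $r$. It remains to show that a given quasiconvex function $f$ is differentiable $\mu$-almost everywhere.

(A) *For $\mu$-almost every $x$, the set $N(x)$ has at most one element.*

If $N(x)$ contains $\nu\ne\nu'$, then $x\in E_w$ for any rational $w$ close enough to $\nu-\nu'$. Suppose that $\mu(E_w)>0$ for some rational $w$. For some $t$, the set $\{\omega\mid\ell_\omega(t)\in E_w\}$ has positive probability. Apply Lemma 3.1 with $L$ consisting of the constant maps $0$ and $w$. We obtain two points of $E_w$ which differ by $\epsilon_kw$, contrary to Lemma 2.1(d).

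(B) *The compact set*
$$T=\{(\omega,t)\mid\langle\nu,\ell_\omega'\rangle=0\text{ for some }\nu\in N(\ell_\omega(t))\}$$
*is null.*

Otherwise, there are rationals $p<q$ such that the compact set
$$D=\{\omega\mid(\omega,t),(\omega,t')\in T\text{ for some }t\le p,\ t'\ge q\}$$
has positive probability. Let $L$ consist of the $4n$ maps
$$t\mapsto\pm(t-p)e_i,\qquad t\mapsto\pm(t-q)e_i.$$
Lemma 3.1 gives an index $k$ and an affine map $\ell$ such that each map $\ell+\epsilon_ka$, $a\in L$, is of the form $\ell_\omega$ with $\omega\in D$. For each of them, choose two pairs of $G$ as in the definitions of $D$ and $T$. Number these $8n$ pairs as in Lemma 2.1(a), and let $(x,\nu)$ be the last one.

The half-space $\{y\mid\langle\nu,y-x\rangle\le0\}$ contains the $8n$ points. It therefore contains the images of $[p,q]$ under all $4n$ maps, and in particular the points
$$\ell(p)\pm\epsilon_k(q-p)e_i,\qquad\ell(q)\pm\epsilon_k(q-p)e_i,\qquad i=1,\dots,n.$$
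So $\ell(p)$ and $\ell(q)$ are in its interior. But, by the choice of $\nu$, its boundary contains the whole range of one of the maps, and this range contains $\ell(p)$ or $\ell(q)$. This is a contradiction.

(C) For each $\omega$, the function $f\circ\ell_\omega$ is quasiconvex on $\mathbb R$. It is thus monotone on each of at most two intervals covering $\mathbb R$, and has a finite derivative almost everywhere. By (A), (B), and Lemma 2.2, for almost every $\omega$, $f$ is differentiable at $\ell_\omega(t)$ for almost every $t$.

To conclude by Fubini's theorem, we need the set of points of differentiability to be a Borel set. It equals $\bigcap_j\bigcup_{m}\bigcup_{c\in\mathbb Q^n}F_{jmc}$, where $F_{jmc}$ is the closed set of those $x$ for which
$$|f(y)-f(z)-\langle c,y-z\rangle|\le(|y-x|+|z-x|)/j$$
whenever $|y-x|<1/m$ and $|z-x|<1/m$.

(b) By projecting onto a plane, we may assume that $n=2$. A planar set of $\sigma$-finite length is covered by countably many regular $C^1$ arcs and countably many purely unrectifiable Borel sets of finite length. By Besicovitch's theorem, each set of the second kind has a null projection onto almost every line; see Ref. 15, Chapters 15 and 18. It is therefore contained in the set of nondifferentiability of a function $g(\langle\theta,\cdot\rangle)$, as at the beginning of this section.

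A short piece of a $C^1$ arc lies, in suitable orthonormal coordinates, on the graph of an increasing Lipschitz function $g:\mathbb R\to\mathbb R$. The function $\max[g(x_1),x_2]$ is Lipschitz and quasiconvex, and it has no partial derivative in $x_2$ on that graph. □

## 4. Smooth Marginals and Fréchet-Differentiation

The preceding proof depends on the segments contained in the support. We now give a condition which needs no curves at all. It is a quantitative and local form of the necessary condition that the marginals be absolutely continuous.

Let $X$ be a random vector in $\mathbb R^n$. Let $\mathcal P_1,\mathcal P_2,\dots$ be countable measurable partitions of the probability space, each refining the preceding one. Cells of probability zero are ignored. We write $\mathbb E_Q$ and $\mathbb P_Q$ for expectation and probability conditional on a cell $Q$, and $Q_k$ for the cell of $\mathcal P_k$ which contains the sample point. Given $\gamma\in]0,1[$, put
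$$I_k(Q)=\sup_{|\theta|=1}\int_{\mathbb R}\big|\mathbb E_Q\exp(i2^kt\langle\theta,X\rangle)\big|^2(1+|t|)^\gamma\,dt .$$
We say that $\mu$ has *smooth marginals at all scales* if it is the law of such an $X$, with partitions and an exponent $\gamma$ satisfying the following conditions:

(C1) $\operatorname{diam}X(Q)\le2^{-k}$, for all $Q\in\mathcal P_k$;

(C2) almost surely, $\limsup_{k\to\infty}k^{-1}\log I_k(Q_k)\le0$.

We fix a point $x_Q\in X(Q)$ for each cell $Q$, and a quasiconvex function $f$. Four lemmas precede the theorem. The first three show that, near almost every point, the level surfaces become parallel at a polynomial rate.

**Lemma 4.1.** Let $Y$ be a random vector in $B(0,1)$ such that
$$I=\sup_{|\theta|=1}\int_{\mathbb R}|\mathbb E\exp(it\langle\theta,Y\rangle)|^2(1+|t|)^\gamma dt<\infty .$$

(a) If $|\theta|=1$, then $\langle\theta,Y\rangle$ has a density $p$, and $\|p(\cdot+h)-p\|_1\le C(I|h|^\gamma)^{1/2}$ for $|h|\le1$.

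(b) If $\dim V\ge2$ and $F\subset V$ is a union of $M$ balls of radius $\rho\le1$, then
$$\mathbb P(\pi_VY\in F)\le C(IM\rho^{1+\gamma})^{1/2}.$$

**Proof.** (a) Use Plancherel's theorem, the bound $|e^{iht}-1|^2\le4|ht|^\gamma$, and the Cauchy–Schwarz inequality on $[-2,2]$.

(b) After a further projection, $\dim V=2$. Let $\Gamma$ be a standard Gaussian vector in $V$, independent of $Y$, and let $p$ be the density of $\pi_VY+\rho\Gamma$. Plancherel's theorem in polar coordinates gives
$$\|p\|_2^2\le CI\sup_{t>0}t^{1-\gamma}e^{-\rho^2t^2}\le CI\rho^{\gamma-1}.$$
When $\pi_VY\in F$ and $|\Gamma|\le1$, the vector $\pi_VY+\rho\Gamma$ lies in a fixed set of area at most $4\pi M\rho^2$. Apply the Cauchy–Schwarz inequality on this set. □

The next lemma is a quantitative version, for nested convex sets, of the classical stratification of singular points by the dimension of the set of normals; compare Ref. 13.

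**Lemma 4.2.** Let $\rho,\eta\in]0,1]$, and let $N(B(0,2))$ be within $\rho$ of a subspace $V$ of dimension $d\ge2$. Let $E$ be the set of those $x\in B(0,1)$ for which $N(B(x,\rho))$ is not within $\eta$ of any subspace of dimension $d-1$. Then $\pi_V(E)$ can be covered by $C\eta^{-2n^2}\rho^{-1}$ balls of radius $\rho$, where $C$ depends only on $n$.

**Proof.** If $\rho>\eta/2$, then $C\eta^{-n}$ balls cover $B(0,1)$. So let $\rho\le\eta/2$.

For $x\in E$, we can choose successively $\nu_1,\dots,\nu_d\in N(B(x,\rho))$ so that $v_i=\pi_V\nu_i$ is at distance at least $\eta/2$ from the span of $v_1,\dots,v_{i-1}$. The $v_i$ have norm at most $1$, and their determinant in $V$ is at least $(\eta/2)^d$ in absolute value. Hence, with $\kappa=c\eta^n$ and $c=c(n)\in]0,1]$,
$$\sum_i|\langle v_i,w\rangle|\ge\kappa|\pi_Vw|,\qquad\text{for all }w\in\mathbb R^n.$$
Put $v(x)=\sum_iv_i$.

Given $x,x'\in E$, number the $2d$ corresponding pairs as in Lemma 2.1(a). After exchanging $x$ and $x'$ if necessary, the first pair belongs to $x'$. The normals chosen for $x$ then satisfy $\langle\nu_i,x-x'\rangle\ge-2\rho$, and so $\langle v_i,x-x'\rangle\ge-4\rho$. Consequently,
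$$\langle v(x),x-x'\rangle\ge\kappa|\pi_V(x-x')|-8d\rho.\tag{1}$$

Divide $E$ into at most $C\kappa^{-n}\rho^{-1}$ classes, on each of which $v(x)$ stays within $\kappa/2$ of a fixed $v_0\in V$ with $|v_0|\le d$, and $\langle v_0,x\rangle$ stays in an interval of length $\rho$. For two points of one class, the left side of (1) is at most $\rho+(\kappa/2)|\pi_V(x-x')|$. The projection of the class thus has diameter at most $C\rho/\kappa$, and is covered by $C\kappa^{-n}$ balls of radius $\rho$. □

**Lemma 4.3.** Assume (C1) and (C2). There is $\alpha>0$ such that, almost surely, either $N(X)=\varnothing$, or $N(X)$ consists of one vector $\theta$ and
$$N(B(X,r))\subset B(\theta,r^\alpha),\qquad\text{for all small }r.\tag{2}$$

**Proof.** We prove the following assertion by downward induction on $d\ge1$: there is $a>0$ such that, almost surely, for all small $r$, the set $N(B(X,r))$ is within $r^a$ of some subspace of dimension $d$. This is trivial for $d=n$.

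Assume it for some $d\ge2$. For each $k$, put
$$\rho=2^{-ak/2},\qquad\eta=\rho^{\gamma/(8n^2)}.$$
Call $Q\in\mathcal P_k$ admissible if $I_k(Q)\le\rho^{-\gamma/4}$ and $N(B(x_Q,2^{1-k}))$ is within $\rho$ of a subspace of dimension $d$. On $Q$, we have $B(x_Q,2^{1-k})\subset B(X,3\cdot2^{-k})$. So, almost surely, $Q_k$ is admissible for all large $k$.

On an admissible cell, apply Lemma 4.2 to $f(x_Q+2^{-k}\,\cdot)$, and Lemma 4.1(b) to $Y=2^k(X-x_Q)$. Outside an event of conditional probability at most
$$C\big(\rho^{-\gamma/4}\,\eta^{-2n^2}\rho^{-1}\,\rho^{1+\gamma}\big)^{1/2}=C\rho^{\gamma/4},$$
the set $N(B(X,2^{-k}\rho))$ is within $\eta$ of a subspace of dimension $d-1$. These bounds are summable in $k$. The radii $2^{-k}\rho$ form a geometric sequence, and $\eta$ is a fixed positive power of them. The Borel–Cantelli lemma gives the assertion for $d-1$.

The case $d=1$ shows that any two elements of $N(X)$ are parallel. By Lemma 4.1(a) and (C2), $X$ almost surely avoids the hyperplane of Lemma 2.1(c). Hence, $N(X)$ is empty or equal to some $\{\theta\}$. In the latter case, for small $r$, each $\nu\in N(B(X,r))$ is close to $\theta$, and both vectors are within $r^a$ of one line. Thus, $|\nu-\theta|\le4r^a$, and we take $\alpha=a/2$. □

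To handle unbounded difference quotients, we use
$$\Psi(s)=1/(1+\max[s,0]).$$
This function is nonincreasing, and
$$|\Psi(cs)-\Psi(s)|\le|\log c|,\qquad c>0.\tag{3}$$
For a nondecreasing function $g$ and a compact interval $K$, let $s(K)$ be the increment of $g$ over $K$ divided by the length of $K$.

**Lemma 4.4.** Divide an interval $J$ into equal intervals $J_1,\dots,J_p$, and put
$$A=\frac1p\sum_{i=1}^p\Psi(s(J_i))-\Psi(s(J)).$$
There is a function $\varphi\ge0$ on $J$, with mean $A$, such that $[\Psi(s(K))-\Psi(s(J))]^2$ is at most the mean of $\varphi$ over $K$, for every interval $K$ which is a union of some of the $J_i$.

**Proof.** Let $\bar s=s(J)$. On $[0,\infty[$, the function
$$\Phi(s)=\Psi(s)-\Psi(\bar s)+\frac{s-\bar s}{(1+\bar s)^2}=(1+s)[\Psi(s)-\Psi(\bar s)]^2$$
is convex. Let $\varphi=\Phi(s(J_i))$ on $J_i$, and apply Jensen's inequality. □

**Theorem 4.1.** A probability measure with smooth marginals at all scales is universal.

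The proof compares $f$, on each small cell, with a monotone function of one linear form. The use of linear projections of small pieces to study a nonlinear map is familiar in dimension theory; see Ref. 16. Here, we need the difference quotients themselves to converge, and we obtain this from a martingale argument.

**Proof.** Take $\alpha$ from Lemma 4.3, and $\beta>0$ with $(1+\beta)^5<1+\alpha$. Put
$$k_m=\lfloor(1+\beta)^m\rfloor,\qquad\delta_m=2^{-k_m},\qquad q_m=\delta_{m+1}/\delta_m,\qquad\epsilon_m=q_m^{\gamma/4}.$$
Then $\sum\epsilon_m<\infty$ and $\delta_m^{1+\alpha}=o(\delta_{m+5})$. We consider only large $m$, for which $q_m$ is decreasing and small. Let $\mathcal F_m$ be the $\sigma$-field generated by $\mathcal P_{k_m}$, and let $X_m=x_Q$ on each $Q\in\mathcal P_{k_m}$.

(A) *Good cells.* Fix one of the vectors $\pm e_i$, and call it $e$. We say that $Q\in\mathcal P_{k_m}$ is good if there are a linear form $u$, with $u(e)=1$ and norm at most $\sqrt n$, and a nondecreasing function $g:\mathbb R\to\mathbb R$, such that
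$$g(u(y)-\delta_{m+5})\le f(y)\le g(u(y)+\delta_{m+5}),\qquad y\in B(x_Q,2\delta_m),\tag{4}$$
and, for all Borel functions $\psi:\mathbb R\to[0,1]$,
$$|\mathbb E_Q\psi(u(X)+h)-\mathbb E_Q\psi(u(X))|\le\epsilon_m,\qquad|h|\le\delta_{m+1}.\tag{5}$$

Let $\Omega_e$ be the set of sample points at which the inequality in (C2) holds, $N(X)=\{\theta\}$ satisfies (2), and $\langle\theta,e\rangle\ge1/\sqrt n$. By Lemmas 2.2 and 4.3, it suffices to prove that, almost surely on $\Omega_e$, the function $t\mapsto f(X+te)$ has a finite derivative at $0$.

At a point of $\Omega_e$, the cell $Q=Q_{k_m}$ is good for all large $m$. To see this, take $u=\langle\theta,\cdot\rangle/\langle\theta,e\rangle$ and
$$g(t)=f(x_Q+(t-u(x_Q))e),\qquad|t-u(x_Q)|\le(2\sqrt n+1)\delta_m,$$
and extend $g$ by constants. By (2) and Lemma 2.1(b), $g$ is nondecreasing. For $y\in B(x_Q,2\delta_m)$, let
$$y^\pm=x_Q+(u(y)\pm\delta_{m+5}-u(x_Q))e.$$
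By (2), every $\nu\in N([y,y^\pm])$ satisfies
$$\pm\langle\nu,y^\pm-y\rangle\ge\delta_{m+5}/\sqrt n-C\delta_m^{1+\alpha}>0.$$
So Lemma 2.1(b) gives (4). By Lemma 4.1(a), the left side of (5) is at most $C(I_{k_m}(Q)q_m^\gamma)^{1/2}$. Since $q_m=2^{-\beta k_m+O(1)}$, condition (C2) gives (5) for large $m$.

(B) *An estimate on a good cell.* Define
$$z(x,h)=\Psi\big([f(x+he)-f(x)]/h\big),\qquad Z_j=z(X_{j+5},\delta_j),$$
$$D_m=Z_{m+3}-Z_{m+2},\qquad\Delta_m=Z_{m+4}-Z_{m+1}.$$
The variable $Z_j$ is $\mathcal F_{j+5}$-measurable and takes its values in $]0,1]$.

For each good cell $Q\in\mathcal P_{k_m}$, fix $u$ and $g$, and put $U=u(X)$ and $\sigma=2\delta_{m+5}$. On $Q$, let $x$ be either $X$ or one of the points $X_j$, $j\ge m+6$. Then $x\in X(Q)$ and $|u(x)-U|\le\sqrt n\,\delta_{m+6}\le\delta_{m+5}$. By (4),
$$g(U+t-\sigma)\le f(x+te)\le g(U+t+\sigma),\qquad|t|\le\delta_{m+1}.$$

For $v\in\mathbb R$ and $|h|>2\sigma$, consider the interval with endpoints $v$ and $v+h$. Lengthen it by $\sigma$ at both ends, divide the increment of $g$ over the new interval by $|h|$, and apply $\Psi$. Call the result $z^-(v,h)$. Define $z^+(v,h)$ in the same way, shortening the interval by $\sigma$ at both ends. Then
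$$z^-(U,h)\le z(x,h)\le z^+(U,h),\qquad2\sigma<|h|\le\delta_{m+1}.\tag{6}$$

Let $W_m$ be the finite set of the integer multiples $h$ of $\delta_{m+4}$ with $\delta_{m+3}\le|h|\le\delta_{m+2}$. Put
$$R(v)=\max_{h\in W_m}z^+(v,h)-\min_{h\in W_m}z^-(v,h).$$
Define $R_0(v)$ likewise, with $\{\delta_{m+2},\delta_{m+3}\}$ in place of $W_m$. These are Borel functions with values in $[0,1]$. By (6),
$$|D_m|\le R_0(U),\qquad|z(X,h)-Z_{m+2}|\le R(U)\quad\text{for }h\in W_m.\tag{7}$$
We claim that, for $0<\tau\le1$,
$$\mathbb E_QD_m^2+\tau^2\,\mathbb P_Q(R(U)>\tau)\le C(\mathbb E_Q\Delta_m+C_0\epsilon_m),\tag{8}$$
where $C$ and $C_0$ do not depend on $f$, $Q$, $m$, or $\tau$.

Let $a=\delta_{m+4}+2\sigma$, and let $b$ be the largest integer multiple of $a$ not exceeding $\delta_{m+1}-2\sigma$. Apply Lemma 4.4 to $J=[t,t+b]$, divided into intervals of length $a$. Denote the resulting number by $A(t)$. By (3) and (6),
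$$\Psi(s([U-\sigma,U-\sigma+a]))\le Z_{m+4}+Cq_m,$$
$$\Psi(s([U+\sigma,U+\sigma+b]))\ge Z_{m+1}-Cq_m.$$
Each interval occurring in $A(U)$ is a translate of one of these two, by a fixed amount not exceeding $\delta_{m+1}$. Therefore, (5) gives
$$\mathbb E_QA(U)\le\mathbb E_Q\Delta_m+C\epsilon_m.\tag{9}$$

Now fix $t$. Let $v\in J$ be at distance at least $2\delta_{m+2}$ from the ends of $J$; this excludes a proportion at most $Cq_m$ of $J$. For $h\in W_m$, each of the intervals defining $z^\pm(v,h)$ lies between two intervals which are unions of pieces of the subdivision. These two can be chosen inside $[v-2|h|,v+2|h|]$, with lengths $|h|(1+O(q_m))$, because $a\le2q_m|h|$. The monotonicity of $g$, inequality (3), and Lemma 4.4 give
$$[z^\pm(v,h)-\Psi(s(J))]^2\le\frac C{|h|}\int_{v-2|h|}^{v+2|h|}\varphi+Cq_m^2.\tag{10}$$
Integrating (10) in $v$, for the two values of $h$ which define $R_0$, we obtain
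$$\frac1b\int_JR_0(v)^2dv\le C(A(t)+q_m).$$
For all $h\in W_m$, the first term on the right of (10) is at most a constant times the Hardy–Littlewood maximal function of $\varphi$, extended by zero. The weak $L^1$ maximal inequality therefore yields
$$\frac{\tau^2}b\operatorname{meas}\{v\in J\mid R(v)>\tau\}\le C(A(t)+q_m).$$
Put $t=U$ in the last two inequalities, and take expectations. By (5), replacing the averages over $[U,U+b]$ by the values at $U$ changes each expectation by at most $\epsilon_m$. Together with (7) and (9), this proves (8).

(C) *Convergence of the difference quotients.* Fix a large $m_0$. For $m\ge m_0$, let $\chi_m$ be the indicator of the event that all the cells $Q_{k_j}$, $m_0\le j\le m$, are good. The $\chi_m$ are $\mathcal F_m$-measurable and decrease to a limit $\chi$. By (A), the events $\{\chi=1\}$ cover $\Omega_e$ as $m_0$ varies.

With $T_m=Z_{m+1}+Z_{m+2}+Z_{m+3}$, we have
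$$\Delta_m=T_{m+1}-T_m=D_{m-1}+D_m+D_{m+1}.$$
The indices for which $\chi_m=1$ are consecutive. Hence, the partial sums of $\sum\chi_m\Delta_m$ telescope and are bounded in absolute value by $3$. Moreover,
$$\sum\chi_m\Delta_m^2\le6+9\sum\chi_mD_m^2.\tag{11}$$

By (8), the variables $\chi_m(\mathbb E[\Delta_m\mid\mathcal F_m]+C_0\epsilon_m)$ are nonnegative. Their expectations have sum at most $3+C_0\sum\epsilon_m$. With (7), (8), (11), and the Borel–Cantelli lemma, this gives the following three facts:

(i) the series $\sum\chi_m\mathbb E[\Delta_m\mid\mathcal F_m]$ converges almost surely;

(ii) the sums $\sum\mathbb E\chi_mD_m^2$ and $\sum\mathbb E\chi_m\Delta_m^2$ are finite;

(iii) almost surely on $\{\chi=1\}$, $\max_{h\in W_m}|z(X,h)-Z_{m+2}|\to0$.

The variable
$$\xi_m=\chi_m(\Delta_m-\mathbb E[\Delta_m\mid\mathcal F_m])$$
is $\mathcal F_{m+9}$-measurable, and $\mathbb E[\xi_m\mid\mathcal F_m]=0$. Along each residue class modulo $9$, the partial sums of $\sum\xi_m$ thus form a martingale, which is bounded in $L^2$ by (ii). With (i), it follows that $\sum\chi_m\Delta_m$ converges almost surely.

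Consequently, almost surely on $\{\chi=1\}$, the sequence $T_m$ converges and $D_m\to0$. So $Z_m$ has a limit $Z\in[0,1]$. By (iii), $z(X,h)\to Z$ as $h\to0$ in $\bigcup W_m$.

The ratio of consecutive elements of $\bigcup W_m$ of the same sign tends to $1$ near $0$. On $\Omega_e$, the function $t\mapsto f(X+te)$ is nondecreasing near $0$, by Lemma 2.1(b). Hence, almost surely on $\Omega_e\cap\{\chi=1\}$,
$$\lim_{h\to0}\,[f(X+he)-f(X)]/h=1/Z-1\in[0,+\infty].$$

(D) *The limit is finite.* By (8), bounded convergence, and telescoping, we have, for $m\ge m_0$,
$$-C_0\sum_{j\ge m}\epsilon_j\le\mathbb E\sum_{j\ge m}\chi_j\Delta_j\le\mathbb E[\chi(3Z-T_m)]+3\,\mathbb P(\chi_m\ne\chi).$$
Apply this to $cf$, with $c>0$. The good cells and the constant $C_0$ are unchanged. The limit $Z$ is replaced by $\Psi(c(1/Z-1))$ where $Z>0$, and remains $0$ where $Z=0$. As $c\to0$, the new $T_m$ tends to $3$, and the new $Z$ tends to the indicator of $\{Z>0\}$. Therefore,
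$$3\,\mathbb P(\chi=1,\ Z=0)\le3\,\mathbb P(\chi_m\ne\chi)+C_0\sum_{j\ge m}\epsilon_j.$$
The right side tends to $0$ as $m\to\infty$. Thus, $Z>0$ almost surely on $\{\chi=1\}$, and the theorem follows. □

**Example 4.1.** The Fourier transform of the uniform measure on a cube is $O((1+|\xi|)^{-1})$. With partitions into dyadic cubes, this measure satisfies (C1) and (C2) for every $\gamma\in]0,1[$. So Theorem 4.1 contains the almost everywhere theorem of Refs. 2 and 3.

**Example 4.2.** All marginals of the uniform measure on the unit sphere of $\mathbb R^3$ are uniform on $[-1,1]$. Yet $\max[|x|,1]$ is differentiable at no point of the sphere. Thus, a Sobolev bound for the whole measure cannot replace the bounds (C2) for its pieces.

## 5. Cantor Sets and Brownian Paths

If a measure is carried by a purely unrectifiable set, then some Lipschitz function has, at almost every point, no derivative in any nonzero direction (Ref. 8). The next theorem shows that such a measure can nevertheless be universal. Random translations have long been used to produce Fourier decay; see, for instance, Ref. 17.

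**Theorem 5.1.** Let $1<s<n$. There is a compact, purely unrectifiable set $E\subset\mathbb R^n$ carrying a universal measure $\mu$ such that
$$C^{-1}r^s\le\mu(B(x,r))\le Cr^s,\qquad x\in E,\quad0<r\le1.$$

**Proof.** Choose an integer $m$ so large that $\lambda=m^{-n/s}\le1/(4m)$, and let $M=m^n=\lambda^{-s}$. Divide the unit cube into $M$ cubes of side $1/m$. In each of them, place a cube of side $\lambda$ inside the concentric cube of side $1/(2m)$, at a random position having a smooth density. Repeat the construction, rescaled, in each new cube, all choices being independent. Let $E$ be the limit set, and let $\mu$ give mass $M^{-j}$ to each cube of generation $j$.

The cubes of generation $j$ have side $\lambda^j$ and mutual distances at least $2\lambda^j$. This gives the bounds on $\mu(B(x,r))$. It also shows that $E$ has no density point along a regular $C^1$ arc, so that $E$ is purely unrectifiable.

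For a cube $Q=a_Q+\lambda^j[0,1]^n$ of generation $j$, let $\mu_Q$ be the normalized restriction of $\mu$ to $Q$, rescaled to the unit cube. The measures $\mu_Q$ of one generation are independent copies of $\mu$, and they are independent of the corners $a_Q$. Writing $\hat\mu(\xi)=\int e^{i\langle\xi,x\rangle}d\mu(x)$, we have
$$\hat\mu(\xi)=M^{-j}\sum_Qe^{i\langle\xi,a_Q\rangle}\hat\mu_Q(\lambda^j\xi).$$
Since the positions have smooth, compactly supported densities, the case $j=1$ shows that $\mathbb E\hat\mu(\xi)$ decreases faster than any power of $|\xi|$.

Fix $1<\sigma<\sigma'<s$. For $|\xi|\ge1$, take the least $j$ with $M^j\ge|\xi|^{\sigma'}$. Then $\lambda^j|\xi|\ge\lambda|\xi|^{1-\sigma'/s}$. Hoeffding's inequality, applied conditionally on the corners, gives, for every $p\ge1$,
$$(\mathbb E|\hat\mu(\xi)|^p)^{1/p}\le C_pM^{-j/2}+|\mathbb E\hat\mu(\lambda^j\xi)|\le C_p|\xi|^{-\sigma'/2}.$$
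The function $\hat\mu$ is $\sqrt n$-Lipschitz, and the shell $2^l\le|\xi|\le2^{l+1}$ has a $2^{-ln}$-net of at most $C2^{ln(n+1)}$ points. Summing the $p$th moments over these nets, with $p$ large, we see that
$$S(\mu)=\sup_\xi(1+|\xi|)^{\sigma/2}|\hat\mu(\xi)|$$
has finite moments of all orders. There are $M^j$ cubes in generation $j$. By Markov's inequality and the Borel–Cantelli lemma, almost surely, for each $\epsilon>0$ and all large $j$, they all satisfy $S(\mu_Q)\le2^{\epsilon j}$.

Fix such a realization, and let $X$ be the identity on $(E,\mu)$. Let $\mathcal P_k$ be the partition given by the first generation $j$ with $\sqrt n\,\lambda^j\le2^{-k}$. Then $j=O(k)$ and $2^k\lambda^j\ge\lambda/\sqrt n$. For $0<\gamma<\min[1,\sigma-1]$, we obtain $I_k(Q)\le CS(\mu_Q)^2$. Hence, (C1) and (C2) hold, and Theorem 4.1 applies. □

We turn to paths. By Theorem 3.1(b), the occupation measure of a rectifiable path is never universal. Irregular paths behave better.

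**Theorem 5.2.** Let $0<H<1$, and let $y:[0,1]\to\mathbb R^n$ be Hölder continuous of every order less than $H$. Assume that, for each $\rho\in]0,1/(2H)[$,
$$\Big|\int_a^be^{i\langle\xi,y(t)\rangle}dt\Big|\le C_\rho(b-a)^{1/2}|\xi|^{-\rho},\qquad0\le a<b\le1,\quad\xi\ne0.\tag{12}$$
Then every quasiconvex function on $\mathbb R^n$ is Fréchet-differentiable at $y(t)$ for almost every $t$.

**Proof.** Take $X=y$ on $[0,1[$. Let $\mathcal P_k$ consist of the dyadic intervals of length $2^{-j(k)}$, where $j(k)$ is the least nonnegative integer for which (C1) holds. Then $j(k)$ is nondecreasing, and $j(k)\le k/H+o(k)$.

Fix $0<\gamma<\min[1,1/H-1]$, and let $(1+\gamma)/2<\rho<1/(2H)$. In the integral defining $I_k(Q)$, use the trivial bound for $|t|\le1$, and (12) for $|t|>1$. This gives
$$I_k(Q)\le C\big(1+2^{j(k)-2k\rho}\big),$$
with $C$ independent of $k$ and $Q$. Letting $\rho$ tend to $1/(2H)$, we obtain (C2). Apply Theorem 4.1. □

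**Corollary 5.1.** Let $0<H<1$.

(a) With probability one, a path $y$ of fractional Brownian motion of index $H$ in $\mathbb R^n$ has the following property: every quasiconvex function is Fréchet-differentiable at $y(t)$ for almost every $t\in[0,1]$. Ordinary Brownian motion is the case $H=1/2$.

(b) The paths with this property form a prevalent subset of the Hölder space $C^H([0,1],\mathbb R^n)$, that is, their complement is Haar null.

**Proof.** Fractional Brownian paths are almost surely Hölder continuous of every order less than $H$. They almost surely satisfy (12), even with an exponent greater than $1/2$ on $b-a$, by a theorem of Catellier and Gubinelli (Ref. 18, Theorem 1.4). Galeati and Gubinelli (Ref. 19) proved that the same estimates hold on a prevalent subset of $C^H$. □

The exceptional set of paths in (a) does not depend on the function. For a function fixed in advance, the conclusion follows from the classical theorem and Fubini's theorem. Here, the function may be chosen after the whole path is known. When the range of the path is Lebesgue null, as it is for Brownian motion and for $H>1/n$, the corresponding statement is false for Lipschitz functions, and for functions which are increasing in each variable, by Ref. 7.
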